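# A Vocabulary Law for Unsupervised Speech Recognition with Atomic Units and Exponentially Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) can dispense with a pronunciation model by deciphering syllables or words as indivisible symbols. We ask how many such symbols $n$ speech tokens can support. In our model, a strictly positive phone process with entropy rate $h$ forgets its past at exponential rate $\chi$. A prefix code cuts it into units, and a random permutation hides their names. For every such language and code, we prove that no learner deciphers a non-vanishing mass of units with probability below $n^{-\alpha-\eta}$, for any fixed $\eta>0$, where

$$\alpha=\frac{\chi+2h}{3\chi+2h}\in\left(\tfrac13,1\right).$$

This holds even with unlimited text and perfect segmentation. The exponent is almost surely attained after an arbitrarily small random perturbation of any such language. For utterances of a fixed length of at least two units and a known text distribution, exhaustive bigram matching then deciphers all but a vanishing mass of the units above $n^{-\alpha+\eta}$.

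## 1 Introduction

UASR learns a recognizer from speech and text that are not paired. Phone-level systems (Baevski et al., 2021) rely on a grapheme-to-phoneme converter, which many languages lack. Recent systems therefore use larger units, namely words (Ni et al., 2025) or syllables. SylCipher (Wang et al., 2026) turns each spoken syllable into a cluster index, keeps the 1024 or 2048 most frequent text syllables, and learns the correspondence by distribution matching. Its authors give a recovery guarantee for the case where both distributions are known exactly.

How far can the inventory be enlarged when speech is finite? With transcripts, a few occurrences suffice to label a unit. Shannon's unicity distance suggests little more is needed without them: about $K\log K$ tokens for $K$ units, if each token carries constant redundancy. We show that this estimate fails by a polynomial factor when units are strings of phones and memory fades exponentially.

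The reason is that context sees only the two ends of a unit. Informally, a unit heard $\delta^{-2}$ times has its statistics measured to relative precision $\delta$. Its frequency then takes about $\delta^{-1}$ distinguishable values. Its neighbors reveal its first and last $\chi^{-1}\log(1/\delta)$ phones, and each end takes about $\delta^{-h/\chi}$ typical values. So at most $K=\delta^{-D}$ units can be told apart, where $D=1+2h/\chi$. Since $n=K\delta^{-2}$, this gives $K=n^{D/(D+2)}=n^\alpha$.

We make this count rigorous for strictly positive, exponentially forgetting languages cut by a prefix code.

1. We prove a **lower bound for every such language, inventory and learner** that sees only cluster indices (Theorem 5.1). It survives unlimited text and $n^\alpha$ transcribed tokens.
2. We prove that the **exponent is attained** almost surely by a random perturbation of any such language (Theorem 5.2). Here utterances have a fixed length of at least two units, and the learner knows the text distribution and may take exponential time.
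3. In that setting, we show that **clustering and segmentation noise leave the exponent unchanged**, provided the noise law is fixed, known and non-degenerate (Theorem D.1).

**Paper organization.** Section 2 discusses earlier work, Section 3 defines the model, and Section 4 describes the learner. The results are in Section 5 and their proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023) derive identifiability and finite-sample guarantees from the matrix of positional unigram probabilities. The error bound of Yang et al. (2026) and the guarantee for SylCipher (Wang et al., 2026) also need this matrix to have full column rank. That requires at least as many positions as units, whereas SylCipher uses at most 100 positions. These works give sufficient conditions for a given inventory. We instead bound the usable inventory for all learners, and our matching learner needs two positions.

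**Decipherment and matching.** The unicity distance is due to Shannon (1949). Dyer and Owen (2012) show that counts from a Zipf law with exponent $z>1$ correctly order about $n^{1/(z+2)}$ items. This anticipates the cube root that we obtain as $\chi\to\infty$.

The closest result is that of Montazeri et al. (2017). In their model, $K$ users with independent $d$-dimensional parameters stay anonymous when each is observed $K^{2/d-\eta}$ times. Our threshold has the same form with $d=D$, and our lower bound shares their idea of many nearby candidates. Here, however, $D$ is a fractional dimension produced by the language, and the units have no independent parameters. Moreover, a unit's context consists of other unlabeled units, which is the main obstacle to attaining the bound.

**Tools.** Our perturbation is an interpolated $N$-gram model (Jelinek and Mercer, 1980) with random tables. Using a random perturbation to express "almost every" follows the idea of prevalence (Hunt et al., 1992). Lemma B.2 adapts the counting argument for the asymmetry of random graphs (Erdős and Rényi, 1963).

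## 3 Unsupervised speech recognition with atomic units

Let $\Sigma$ be a set of $q\ge2$ phones. A *language* is a family of strictly positive next-phone distributions $g(\cdot\mid x)$, $x\in\Sigma^*$. Write $[x]_t$ for the last $t$ symbols of $x$, padded on the left with a start symbol if necessary. The language *forgets at rate* $\chi>0$ if, for some $A$ and all $t\ge0$,

$$|\log g(a\mid x)-\log g(a\mid x')|\le Ae^{-\chi t}\quad\text{whenever }[x]_t=[x']_t. \tag{1}$$

Logarithms are natural. Put $p(y\mid x)=\prod_i g(y_i\mid xy_{<i})$, and write $p(y)$ when $x$ is empty. The resulting phone process $Z_1,Z_2,\ldots$ has an entropy rate $h\in(0,\log q]$ (Lemma A.1). Throughout,

$$D=1+\frac{2h}{\chi},\qquad \alpha=\frac{D}{D+2},\qquad\text{so that}\qquad \alpha=D\,\frac{1-\alpha}{2}. \tag{2}$$

An *inventory* is a finite set $V$ of nonempty phone strings, called *units*, such that every infinite phone sequence has exactly one prefix in $V$. Blocks of $m$ phones form an inventory. So do the units obtained by cutting after each vowel or word separator, or on reaching a maximum length.

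An *utterance* consists of the first $L$ units $Y_1,\ldots,Y_L$ of $Z$. The frequency of a unit is $\nu(u)=L^{-1}\sum_i\Pr[Y_i=u]$, which agrees with $p(u)$ up to a constant factor. The *coverage* at level $\tau$ is

$$\mathrm{Cov}(\tau)=\nu\{u\in V:p(u)\ge\tau\}.$$

The *key* is a uniformly random bijection $\pi$ from $V$ to a set of cluster indices, and speech tokens are $X_i=\pi(Y_i)$. A learner knows $g$ and $V$, which models unlimited text. It receives $n/L$ independent speech utterances, so $n$ tokens, and returns a map $\hat y$ from indices to units. Its *accuracy* is

$$\mathrm{Acc}=\sum_{u\in V}\nu(u)\Pr[\hat y(\pi(u))=u].$$

The language is fixed as $n\to\infty$, while the inventory may vary with $n$.

## 4 Bigram matching on a truncated vocabulary

Like SylCipher, our learner replaces rare units with an out-of-vocabulary symbol, OOV. Its only parameter is a cutoff $\tau$.

### 4.1 Training

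Split the utterances into two halves. Let $S$ be the set of indices that begin at least a $\tau/2$ fraction of the first half, and let $W=\{u\in V:p(u)\ge\tau/4\}$.

For an injection $\phi:S\to W$, let $Q_\phi$ be the law of $(Y_1,Y_2)$ after each unit $\phi(x)$ is renamed $x$ and all other units are renamed OOV. From the second half, take the pairs $(X_1,X_2)$ and rename indices outside $S$ as OOV. Choose $\hat\phi$ to maximize the likelihood of these pairs under $Q_\phi$.

### 4.2 Inference

Set $\hat y=\hat\phi$ on $S$. Elsewhere, or if no injection exists, $\hat y$ is arbitrary.

## 5 Results

### 5.1 A lower bound for every language

**Theorem 5.1.** *Let $g$ forget at rate $\chi$, and let $\eta>0$. Uniformly over inventories, utterance lengths and learners,*

$$\mathrm{Acc}\le \mathrm{Cov}(n^{-\alpha-\eta})+o(1).$$

*This remains true if the learner also receives transcribed utterances totalling at most $n^\alpha$ tokens, and may answer each index with a list of $n^{\eta/2}$ units, counted as correct if it contains the true one.*

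### 5.2 Languages that attain the bound

Take any language $g_0$ that forgets at rate $\chi$, and any $\epsilon\in(0,1)$. For every padded context $w$, draw a *table* $\theta_w$ independently and uniformly from the distributions on $\Sigma$. Define

$$g(a\mid x)=(1-\epsilon)\,g_0(a\mid x)+\epsilon\sum_{k\ge0}\lambda_k\,\theta_{[x]_k}(a),\qquad \lambda_k=(1-e^{-\chi})e^{-\chi k}. \tag{3}$$

We have $g\ge(1-\epsilon)\inf g_0>0$, and the terms with $k>t$ weigh less than $e^{-\chi t}$. Hence $g$ satisfies (1), with constants that do not depend on the tables.

**Theorem 5.2.** *Almost surely, the language (3) has the following property, with $\alpha$ computed from its own entropy rate. For every fixed $L\ge2$ and $\eta>0$, the learner of Section 4 with $\tau=n^{-\alpha+\eta}$ satisfies, uniformly over inventories,*

$$\mathrm{Acc}\ge \mathrm{Cov}(n^{-\alpha+\eta})-o(1).$$

### 5.3 Consequences

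In this subsection, impossibility holds for every language satisfying (1), and success holds in the setting of Theorem 5.2.

**A balanced inventory of $K$ units costs $K^{1+2\chi/(\chi+2h)+o(1)}$ tokens.** Build an inventory by repeatedly replacing the most probable unit with its $q$ one-phone extensions (Tunstall, 1967). All $K$ units then have probability $\Theta(1/K)$. The best accuracy therefore tends to $1$ if $K\le n^{\alpha-\eta}$, and to $0$ if $K\ge n^{\alpha+\eta}$. For small $\eta$, failure occurs even though every unit is heard polynomially often.

**Units have a maximum useful length.** By Lemma A.1, a typical block of $m$ phones has probability $e^{-hm+o(m)}$. The best accuracy on $V=\Sigma^m$ thus tends to $1$ for $m\le(\alpha-\eta)h^{-1}\log n$, and to $0$ for $m\ge(\alpha+\eta)h^{-1}\log n$.

If $m=O(\log n)$ in the second case, the errors are not near misses. For a small constant $\rho>0$, the blocks within edit distance $\rho m$ of the output fit in a list permitted by Theorem 5.1. So all but a vanishing fraction of tokens are decoded at edit distance above $\rho m$.

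**Unpaired speech has an exchange rate.** A lookup table built from $n^\alpha$ transcribed tokens reaches the same cutoff exponent as $n$ unpaired tokens. By Theorem 5.1, having both does not improve that exponent.

**Finite memory permits at most a cube root.** A positive Markov chain of finite order satisfies (1) for every $\chi$. Theorem 5.1 then bounds accuracy by $\mathrm{Cov}(n^{-1/3-\eta})+o(1)$. In particular, the conclusion of Theorem 5.2 cannot hold for every language satisfying (1).

## 6 Conclusion

For positive, exponentially forgetting languages cut by a prefix code, deciphering atomic units cannot reach polynomially below frequency $n^{-\alpha}$. For generic such languages and fixed utterance length, truncated bigram matching already reaches that exponent. Within this model, a better objective or more text cannot raise it. Raising it requires further information, such as acoustic similarity between clusters.

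## Limitations

The results are asymptotic and make no numerical claim about English or about an inventory of 2048 syllables. Condition (1) excludes hard phonotactic constraints and power-law memory. Prefix codes exclude tokenizers that look ahead, including the hyphenation and byte-pair tokenizers used with SylCipher. The lower bound does not cover stages that return to the audio, such as self-training. Theorem 5.2 uses an exhaustive search, and we have not shown that a polynomial-time learner attains $\alpha$.

## A Proof of the lower bound

Let $B=A/(1-e^{-\chi})$. Let $c>0$ be a lower bound for $g$, which exists by (1) with $t=0$. Summing (1) along a string gives

$$|\log p(y\mid x)-\log p(y\mid x')|\le Be^{-\chi t}\quad\text{whenever }[x]_t=[x']_t. \tag{4}$$

In particular,

$$e^{-B}p(y)\le p(y\mid x)\le e^Bp(y),\qquad c^{|y|}\le p(y\mid x)\le(1-c)^{|y|}. \tag{5}$$

Thus $\Pr[Y_i=u]$ and $\nu(u)$ are at most $e^Bp(u)$. The *mass* of a set of units means its total $p$-probability. We use two lemmas, proved in Appendix C.

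**Lemma A.1.** *There is a constant $h\in(0,\log q]$ with $-j^{-1}\log p(Z_{1:j})\to h$ almost surely. There is also a sequence $\zeta_M\to0$ with the following property. Call a string $M$-typical if each of its substrings $y$ satisfies $\big|\log p(y)+h|y|\big|\le\zeta_MM$. In any inventory, the units of length at most $M$ that are not $M$-typical have mass at most $\zeta_M$.*

**Lemma A.2.** *Let $e^{-\chi t}\le\delta\le1/(1+3B)$. Suppose units $u,v$ share their first $t$ phones and their last $t$ phones, $|\log p(u)-\log p(v)|\le\delta$, and $p(u),p(v)\le\tau$. Let $\iota$ exchange $u$ and $v$. Then the Kullback–Leibler divergence between the speech corpora under keys $\pi$ and $\pi\iota$ is $O(n\tau\delta^2)$, with a constant depending only on $A$ and $\chi$.*

**Proof of Theorem 5.1.** Set

$$\tau=n^{-\alpha-\eta},\quad \delta=n^{-(1-\alpha)/2},\quad t=\left\lceil\frac{\log(1/\delta)}{\chi}\right\rceil,\quad M=\left\lceil\frac{2\log n}{|\log(1-c)|}\right\rceil .$$

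Call a unit *light* if $p(u)<\tau$. It suffices to show that light units contribute $o(1)$ to the accuracy.

*(i) Light units fall into few classes.* Put those with $p(u)<n^{-2}$ in one class. The others have length at most $M$. Discard those that are not $M$-typical, at a cost of at most $e^B\zeta_M$.

Each remaining unit has $h|u|\ge(\alpha-o(1))\log n$, so $|u|\ge t$ for large $n$ by (2). Classify these units by their first $t$ phones, their last $t$ phones, and $\lfloor\delta^{-1}\log p(u)\rfloor$. There are at most $e^{ht+\zeta_MM}$ typical strings of length $t$. The number of classes is therefore at most

$$1+e^{2ht+2\zeta_MM}\,(2\delta^{-1}\log n+2)=\delta^{-D}n^{o(1)}=n^{\alpha+o(1)}.$$

*(ii) Units in a class are indistinguishable.* Let $\iota$ exchange two units $u,v$ of one class. In the first class, $u$ or $v$ occurs in the speech with probability $O(1/n)$. In any other class, Lemma A.2 bounds the divergence by $O(n^{-\eta})$, and Pinsker's inequality applies. The transcribed data contain $u$ or $v$ with probability $O(n^\alpha\tau)=O(n^{-\eta})$. So the laws of all the data under $\pi$ and $\pi\iota$ differ in total variation by at most some $\Delta=o(1)$, uniformly.

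*(iii) Each class contributes little.* Fix a class $\mathcal C$ and $v\in\mathcal C$, and regard $\hat y$ as list-valued. For $u\in\mathcal C$, the key $\pi\iota$ is uniform and sends $v$ to $\pi(u)$. Hence

$$\Pr[u\in\hat y(\pi(u))]\le\Pr[u\in\hat y(\pi(v))]+\Delta .$$

Multiply by $\nu(u)\le e^B\tau$ and sum over $u\in\mathcal C$. The class contributes at most $e^B\tau n^{\eta/2}+\Delta\,\nu(\mathcal C)$. Summing over classes gives $n^{-\eta/2+o(1)}+\Delta=o(1)$. ∎

## B Proof that the bound is attained

From now on $g$ is the language (3). The constants $B$ and $c$ can be chosen independently of the tables. The main step is to show that a relabeling which nearly preserves unigrams and bigrams moves almost nothing.

**Proposition B.1.** *Almost surely, the following holds for every $\beta<D$, every $\gamma>0$ and all sufficiently large integers $s$. Let $V$ be any inventory, and let $G\subseteq V$ have $p(u)\ge e^{-\beta s}$ for all $u\in G$. If an injection $\sigma:G\to V$ satisfies*

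$$\sum_{u\in G}|p(u)-p(\sigma u)|+\sum_{u,v\in G}|p(uv)-p(\sigma u\,\sigma v)|\le e^{-s}s^{-3}, \tag{6}$$

*then the units with $\sigma u\ne u$ have mass at most $\gamma$.*

**Proof of Theorem 5.2.** Fix a language for which the proposition holds. We may assume $\eta<\alpha$, since otherwise the coverage is zero. Let $G=\{u\in V:p(u)\ge\tau\}$.

Group the units outside $W$ into $O(1/\tau)$ sets, each of mass at most $\tau/4$. Apply Chernoff's bound to these sets and to the units of $G$. With probability $1-O(\tau^{-1})e^{-\Omega(n\tau)}=1-o(1)$, we get $G\subseteq\pi^{-1}(S)\subseteq W$. Condition on $\pi$ and on such an $S$. The training pairs are then independent with law $Q_{\phi^*}$, where $\phi^*=\pi^{-1}|_S$.

Write $H_\phi^2=\sum(\sqrt{Q_\phi}-\sqrt{Q_{\phi^*}})^2$. By Markov's inequality for the square root of the likelihood ratio, $\phi$ is at least as likely as $\phi^*$ with probability at most $e^{-\Omega(nH_\phi^2)}$. There are at most $(4/\tau)^{4/\tau}$ injections. Thus $H_{\hat\phi}^2\le(\log n)^2/(n\tau)$ with probability $1-o(1)$, and then

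$$\|Q_{\hat\phi}-Q_{\phi^*}\|_1\le2H_{\hat\phi}\le 2\,n^{-(1-\alpha)/2-\eta/2}\log n. \tag{7}$$

Take $s=\lfloor\frac{1-\alpha}{2}\log n\rfloor$ and $\sigma=\hat\phi\circ\pi$ on $G$. Each sum in (6) is at most the left side of (7), so (6) holds for large $n$. By (2), $\tau\ge e^{-(D-\eta)s}$ for large $n$. Proposition B.1 now bounds the total frequency of mislabeled units in $G$ by $e^B\gamma$, and $\gamma$ is arbitrary. ∎

To prove the proposition, we show that $\sigma$ preserves a long piece near each end of most units, and that frequency then determines the unit. Set

$$r=\lceil\sqrt s\rceil,\qquad t=\lfloor s/\chi\rfloor-3r,\qquad M=\left\lceil\frac{(2+2\chi^{-1}\log q)\,s}{|\log(1-c)|}\right\rceil ,$$

with $s$ large enough that $t\ge2r$. By (5), every string of probability at least $e^{-Ds}/2$ has length at most $M$. We use the following terms.

- Two positive numbers are *close* if their logarithms differ by at most $e^{-s}$.
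- A string is *simple* if no $r$-gram occurs in it twice.
- If $|u|\ge4r$, let $\ell(u)=\min(t,\lfloor|u|/2\rfloor)$. The *head* of $u$ is its first $\ell(u)$ phones with the first $r$ removed. The *tail* is its last $\ell(u)$ phones with the last $r$ removed. If $|u|<4r$, both are empty.
- A string $v$ is a *twin* of $u$ if both are simple and of length at most $M$, neither is a prefix of the other, $v$ contains the head and the tail of $u$ as substrings, and $p(u),p(v)$ are close.
- A *grid* is a family of strings $u_i,u_i',v_j,v_j'$, $1\le i,j\le s$, each of length at most $M$, in which every pair $(i,j)$ has a *witness*. A witness is a phone string $w_{ij}$ of length at most $t+2r$. It occurs exactly once in $u_iv_j$, not as a suffix, and in none of the other $2s^2-1$ strings $u_kv_l$ and $u_k'v_l'$.

The next two lemmas are proved in Appendix C.

**Lemma B.2.** *Almost surely, for all large $s$, no grid has $p(u_iv_j)$ close to $p(u_i'v_j')$ for all $i,j$.*

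**Lemma B.3.** *Almost surely, for every $\beta<D$, the sum of $p(u)$ over the $M$-typical strings $u$ that have a twin and satisfy $p(u)\ge e^{-\beta s}$ tends to $0$ as $s\to\infty$.*

**Proof of Proposition B.1.** Fix tables for which both lemmas hold. All estimates below are uniform in $V$, $G$ and $\sigma$.

*(i) Removing exceptional units.* If $x,x'$ are not close, then $|x-x'|\ge xe^{-s}/2$. By (6), the units with $p(u),p(\sigma u)$ not close have mass at most $2s^{-3}$. By (5) and (6),

$$\sum\{p(u)p(v):\ u,v\in G,\ p(uv)\text{ and }p(\sigma u\,\sigma v)\text{ not close}\}\le2e^Bs^{-3}. \tag{8}$$

When $p(u),p(\sigma u)$ are close, we have $p(\sigma u)\ge p(u)/2$, and both units have length at most $M$.

Two given positions of $Z$ start the same $r$-gram with probability at most $(1-c)^r$, because each phone of the later copy is prescribed by its past. So non-simple units of length at most $M$ have mass at most $M^2(1-c)^r=o(1)$.

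Let $E$ consist of the units $u\in G$ with $\sigma u\neq u$ such that $p(u),p(\sigma u)$ are close, $u$ is $M$-typical, and $u,\sigma u$ are simple. By these estimates, Lemma A.1 and injectivity, the moved units outside $E$ have mass $o(1)$.

If $u\in E$ and $\sigma u$ contains the head and tail of $u$, then $\sigma u$ is a twin of $u$, since $V$ is prefix-free. These units have mass $o(1)$ by Lemma B.3. Two sets remain: the $u\in E$ whose tail is missing from $\sigma u$, and those whose head is missing. All their members have length at least $4r$. It suffices to derive a contradiction when one of these sets, $F$, has mass at least $\gamma/3$.

*(ii) Sampling from $F$.* Draw $u_1,\ldots,u_s,v_1,\ldots,v_s$ independently from $p$ conditioned on $F$, and let primes denote images under $\sigma$. By (8), with probability $1-O(1/s)$, $p(u_iv_j)$ is close to $p(u_i'v_j')$ for all $i,j$.

Each draw, and each image, has a law bounded by $(6/\gamma)p$. It therefore contains a given $r$-gram with probability at most $(6/\gamma)M(1-c)^r$. So with probability $1-O(s^2M^2(1-c)^r)$, no two strings arising from different draws share an $r$-gram. For large $s$, fix an outcome with both properties.

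*(iii) The sample is a grid.* Let $w_{ij}=yz$, where $y$ is a suffix of $u_i$ and $z$ is a prefix of $v_j$. Their lengths are $(\ell(u_i),2r)$ in the tail case and $(2r,\ell(v_j))$ in the head case. Both lengths are at least $2r$, their sum is at most $t+2r$, and $|z|<|v_j|$.

Consider an occurrence of $w_{ij}$ in $xx'$, where $(x,x')$ is $(u_k,v_l)$ or $(u_k',v_l')$. Since $u_i$ and $x'$ share no $r$-gram, fewer than $r$ phones of $y$ fall in $x'$. Hence $x$ contains $y$ with its last $r$ phones removed. That string has length at least $r$, which forces $k=i$. Symmetrically, $x'$ contains $z$ with its first $r$ phones removed, and $l=j$.

If $(x,x')=(u_i',v_j')$, then $u_i'$ contains the tail of $u_i$ in the tail case, and $v_j'$ contains the head of $v_j$ in the head case. Either contradicts the definition of $F$. If $(x,x')=(u_i,v_j)$, simplicity of $u_i$ determines the position of the occurrence. So each $w_{ij}$ is a witness, contradicting Lemma B.2. ∎

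## C Proofs of the lemmas

**Proof of Lemma A.1.** By (1), $g$ extends to a strictly positive Hölder-continuous kernel on left-infinite histories. Such a kernel is the conditional law of a unique stationary process $\mu$, which is ergodic (Keane, 1972; Walters, 1975). By (5), $e^{-B}\le\mu(y)/p(y)\le e^B$ for every finite string $y$, so $\mu$ and the law of $Z$ are equivalent. The Shannon–McMillan–Breiman theorem gives the limit $h\le\log q$, and (5) gives $h>0$.

Consequently $M^{-1}\max_{j\le M}|\log p(Z_{1:j})+hj|\to0$ almost surely. Also, $\log p(Z_{i+1:j})$ is within $B$ of $\log p(Z_{1:j})-\log p(Z_{1:i})$. So for some $\zeta_M\to0$, the string $Z_{1:M}$ is $M$-typical with probability at least $1-\zeta_M$. The first unit has law $p$, and it is a substring of $Z_{1:M}$ whenever its length is at most $M$. ∎

**Proof of Lemma A.2.** Write $u=w\tilde u$ and $v=w\tilde v$ with $|w|=t$. For any history $x$,

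$$\frac{p(u\mid x)}{p(v\mid x)}=\frac{p(\tilde u\mid xw)}{p(\tilde v\mid xw)},\qquad \frac{p(u)}{p(v)}=\frac{p(\tilde u\mid w)}{p(\tilde v\mid w)}.$$

By (4), it follows that $|\log p(u\mid x)-\log p(v\mid x)|\le(1+2B)\delta$.

Let $\iota$ act unit by unit. The divergence for one utterance is $\sum_i\mathbb E\Lambda_i$, where

$$\Lambda_i=\log\frac{p(Y_i\mid Y_{<i})}{p(\iota Y_i\mid\iota Y_{<i})}.$$

Let $J_i$ count the units of $Y_{<i}$ after the last occurrence of $u$ or $v$, with $J_i=\infty$ if there is none. The two histories share their last $t+J_i$ phones, so

$$|\Lambda_i|\le B\delta e^{-\chi J_i}+(1+2B)\delta\,\mathbf 1[Y_i\in\{u,v\}]\le1 .$$

The event $Y_i\in\{u,v\}$ has probability at most $2e^B\tau$, and so does $J_i=j$ for each finite $j$. Hence $\mathbb E\Lambda_i^2=O(\tau\delta^2)$. Since $\mathbb Ee^{-\Lambda_i}=1$ and $|\Lambda_i|\le1$,

$$\mathbb E\Lambda_i=\mathbb E[e^{-\Lambda_i}-1+\Lambda_i]\le\mathbb E\Lambda_i^2 .$$

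Sum over the $n$ tokens. ∎

For the remaining proofs, note that a coordinate $\theta_w(a)$ has the $\mathrm{Beta}(1,q-1)$ law, whose density is less than $q$. Put $C=2q/(\epsilon\lambda_0)$.

**Proof of Lemma B.2.** Fix a grid and its witnesses, which are necessarily distinct. Condition on all tables except the $\theta_{w_{ij}}$. Every $p(u_i'v_j')$ is then fixed. Each $p(u_iv_j)$ has exactly one random factor, of the form

$$\text{constant}+\epsilon\lambda_{|w_{ij}|}\,\theta_{w_{ij}}(a)\le1 .$$

Closeness confines this factor to an interval of length at most $2e^{-s}$. Since $|w_{ij}|\le s/\chi-r$, this has probability at most $Ce^{-\chi r}$. The $s^2$ events are conditionally independent.

There are at most $q^{4s(M+1)}=e^{O(s^2)}$ grids. The failure probability at scale $s$ is thus at most $\exp(O(s^2)-\chi s^{5/2})$. Apply the Borel–Cantelli lemma. ∎

**Proof of Lemma B.3.** Define $\bar p$ like $p$, but with every table of context length at least $r$ replaced by the uniform distribution. For $|x|\le M$,

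$$|\log p(x)-\log\bar p(x)|\le Me^{-\chi r}/c=o(1).$$

Let $\mathcal R(u)$ be the set of strings $v$ that satisfy the definition of a twin of $u$ with closeness replaced by $\bar p(v)\ge\bar p(u)/2$. It depends only on tables of context length below $r$. For large $s$, it contains every twin of $u$, and its members have $p(v)\ge p(u)/4$.

*(i) A candidate is rarely a twin.* Condition on the tables of context length below $r$, and let $v\in\mathcal R(u)$. Write $u=xa\cdots$ and $v=xb\cdots$ with $a\ne b$, and put $w=[x]_r$. Both strings are simple, so $\theta_w$ enters exactly one factor of $p(u)$ and one of $p(v)$.

Condition also on all other tables, and on $\theta_w(b)/(1-\theta_w(a))$, which is independent of $\theta_w(a)$. Then $\log p(u)-\log p(v)$ increases in $\theta_w(a)$ with derivative at least $\epsilon\lambda_r$. So $v$ is a twin with probability at most $Ce^{-s+\chi r}$.

Let $N(u)$ count the twins of $u$, and set

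$$\Phi_s=\sum_{u:\,\mathcal R(u)\neq\emptyset}\bar p(u)\,\frac{N(u)}{|\mathcal R(u)|}.$$

Since $\sum_{1\le|u|\le M}\bar p(u)=M$, we have $\mathbb E\Phi_s\le CMe^{-s+\chi r}$. By Markov's inequality and Borel–Cantelli, almost surely

$$\Phi_s\le s^2CMe^{-s+\chi r}=e^{-s+o(s)}$$

for all large $s$. The sum in the lemma is at most $2\Phi_s\max|\mathcal R(u)|$, with the maximum taken over the strings in that sum.

*(ii) There are few candidates.* Let $u$ be such a string. Summing $p(v)$ over each of the $M$ possible lengths of $v$ gives

$$|\mathcal R(u)|\le\frac{4M}{p(u)}\Pr[Z_{1:M}\text{ contains the head and the tail of }u].$$

If $|u|<4r$, this is at most $4Mc^{-4r}=e^{o(s)}$.

Otherwise, the head and tail are disjoint pieces of a simple string, each of length $\ell(u)-r\ge r$. Any occurrences of the two therefore overlap in fewer than $r$ positions. Removing the first $r$ phones of the later occurrence leaves two disjoint occurrences of substrings of $u$, of total length $2\ell(u)-3r$. By (5), typicality of $u$ and a union bound over $M^2$ pairs of positions,

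$$|\mathcal R(u)|\le e^{-2h\ell(u)+o(s)}/p(u).$$

If $\ell(u)=\lfloor|u|/2\rfloor$, this is $e^{o(s)}$ by typicality. If $\ell(u)=t$, it is at most $e^{(\beta-2h/\chi)s+o(s)}$. Combining with (i), the sum in the lemma is at most $e^{-\min(1,\,D-\beta)s+o(s)}$, which tends to $0$. ∎

## D The vocabulary law under clustering and segmentation noise

Wang et al. (2026) model segmentation errors by a deletion-replication channel and clustering errors by a symmetric channel. Accordingly, replace each speech token independently by $T$ copies, where $0\le T\le T_{\max}$, $T_{\max}\ge1$ and $\Pr[T=T_{\max}]>0$. Then replace each copy independently, with probability $\epsilon_c<1$, by a uniformly random index. Both noise laws are fixed and known.

**Theorem D.1.** *Theorem 5.1 holds for this noisy speech. So does Theorem 5.2, for a modified learner.*

**Proof.** A learner with clean speech can simulate the noise, which proves the first claim.

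For the second, keep the utterances with exactly $LT_{\max}$ tokens and read tokens $1$ and $T_{\max}+1$. An utterance is kept with probability $\Pr[T=T_{\max}]^L$, independently of its content. With probability $1-o(1)$, we obtain $\Omega(n)$ independent copies of $(X_1,X_2)$ affected only by the symmetric channel.

Define $S$ and $W$ as in Section 4, with $p(u)$ replaced by $(1-\epsilon_c)p(u)+\epsilon_c/|V|$ and $\tau$ by $(1-\epsilon_c)\tau$. The same Chernoff argument gives $G\subseteq\pi^{-1}(S)\subseteq W$, and $|W|=O(1/\tau)$.

On $S\cup\{\mathrm{OOV}\}$, the channel has transition matrix $\Pi=(1-\epsilon_c)I+\epsilon_cU$, where every row of $U$ is the image of the uniform law on indices. This matrix does not depend on $\phi$. Maximize the likelihood under $Q_\phi(\Pi\otimes\Pi)$, which yields (7) for these noisy laws.

Since $U^2=U$, the inverse of $\Pi$ is $(I-\epsilon_cU)/(1-\epsilon_c)$, which expands $\ell_1$ distances by at most $2/(1-\epsilon_c)$. So (7) holds for the clean laws with an extra factor $4/(1-\epsilon_c)^2$. The rest of the proof of Theorem 5.2 is unchanged. ∎
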